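# Local Exact Control of Age Profiles and Global Finite-Time Predator-Prey Stabilization by One Harvest, for Generic Age-Selective Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvesting that cannot tell species or ages apart multiplies all population densities by one factor. If the interactions between species also ignore age, such harvesting has no effect on the shapes of the age profiles, and only finitely many quantities can be controlled. We show that the situation is reversed when the mortality caused by interactions depends on the age of its victims.

Consider $n$ species with smooth rates, a common maximum age $A$, and positive fertility on $[0,A]$. Under three explicit conditions on the linearization, which we prove to be generic, one scalar harvest steers all $n$ age profiles exactly between compatible smooth states near a coexistence equilibrium, in any time $T>nA$. For inputs of size proportional to the data, no time $T<nA$ suffices. For a predator-prey pair with generic kernels, we also obtain a sampled-data state feedback that brings every initial condition, bounded above and away from zero, to the equilibrium in finite time, with a global $\mathcal{KL}$ estimate. The harvest can be confined to any positive range whose interior contains its setpoint and the smaller of the two intrinsic growth rates.

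## I. Introduction

In a fishery, a sprayed field, or a chemostat, the operator often has a single input: a rate of removal that acts equally on all species and all ages. The state consists of one age profile per species and obeys a system of integro-partial differential equations (IPDEs). Every control design depends on how much of this state the one input can reach.

At first sight, it reaches very little. Non-discriminating harvesting, also called dilution, directly changes neither the ratios between species nor the shape of any profile. Whatever else it achieves must pass through the interactions. If these ignore the age of their victims, the shapes evolve autonomously. Real predators, however, prefer some ages to others, and starvation does not affect all ages alike. This selectivity couples the shapes to the input and destroys the reduction to ordinary differential equations (ODEs) used in the designs reviewed below. We show that, generically, it also makes the entire state locally controllable.

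### A. Related Work: Control of Population Models

For **feedback stabilization**, Karafyllis and Krstić [1] split a single population into a scalar ODE and an autonomous, stable integral delay equation (IDE). Veil, Krstić, Karafyllis, Diagne, and Sawodny [2], whose paper is our starting point, carried this over to a predator and a prey that are harvested together. They stabilize the two ODEs globally with positive dilution. For the full IPDE they obtain regional asymptotic stability, and they regard a global result as unattainable because of the disturbance from the IDEs.

Later work treats competing species [3] and cyclic networks [4], in which one species is harvested selectively, as well as strict Lyapunov functions [5] and approximately known growth rates [6]. None of these designs controls the shapes of the profiles. Models in which density-dependent mortality varies with age go back to Gurtin and MacCamy [7] and, for predation, to Gurtin and Levine [8].

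Results on **controllability** of age profiles use inputs that select ages, such as a control of births or a control distributed over an age band [9]–[11]. Recently, Olive [12] found the minimal null control time, under a Hautus test, for a linearized Gurtin–MacCamy equation controlled on a band. Multiplicative inputs have mostly been studied in optimal control, for example in [13]. We know of no earlier exact controllability result for age profiles with an input that is scalar and the same at all ages.

Several of our **methods** have precedents.

- Ball, Marsden, and Slemrod [14] found an obstruction to exact bilinear control in the natural state space. Beauchard and Laurent [15] avoid it for Schrödinger equations by using a smoother space adapted to the end-point map, and we follow that idea.
- We remove a finite-dimensional defect by a compactness-uniqueness argument and a Hautus test, as Duprez and Olive do in [16].
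- Critical times that are multiples of a delay are known for linear neutral systems [17].
- Moving along a path of stabilizable equilibria is the strategy of Coron and Trélat [18].

### B. Contributions

The main result is Theorem 1. Under Assumption 1, one function of time controls $n$ functions of age exactly, near an equilibrium of the nonlinear system, in any time $T>nA$. No time $T<nA$ suffices for inputs proportional in size to the data.

The mechanism is as follows. A change in the harvest changes the interaction pressure. This pressure acts differently on newborns and on their parents, so it leaves a mark on the cohort being born. One lifespan later, as this cohort dies, the mark is echoed in the births. The echo is smoother by one derivative, and its strength $\gamma_i$ is specific to the species. Over $n$ lifespans, the marks form a Vandermonde system in $\gamma_1,\dots,\gamma_n$. We use inputs that gain one derivative in each successive lifespan. All echoes then have the same smoothness, and the ordinary inverse function theorem applies.

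Theorem 2 concerns the model of [2] with age-dependent vulnerabilities. Under Assumptions 1 and 2, it gives global finite-time stabilization of the full IPDE with positive, bounded dilution. Open-loop stability is not assumed. Theorem 3 shows that both assumptions are generic. In particular, every smooth instance of the model in [2] is a limit of models to which Theorems 1 and 2 apply.

The results have limits. Targets must be near the equilibrium, and the global result is for two species. The feedback uses the model and the full state, is not given in closed form, and may be discontinuous. The echo requires survival and fertility up to age $A$, as in the numerical example of [2].

*Organization:* Section II presents the model and the regularity of its solutions. Section III controls the linearized system, and Section IV the nonlinear one. Section V treats global stabilization. Section VI proves genericity, and Section VII concludes.

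*Notation:* A dot denotes a derivative in time and a prime a derivative in age. We write $\langle f,g\rangle=\int_0^Afg\,da$, and $\|\cdot\|$ is the supremum norm. We set $X=L^\infty(0,A;\mathbb R^n)$, $C^m=C^m([0,A];\mathbb R^n)$, and $\mathbf 1=(1,\dots,1)$. Smooth means $C^\infty$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. A set is residual if it contains a countable intersection of open dense sets.

## II. System Model

For $n\ge2$ species with densities $x_i(a,t)>0$, $a\in[0,A]$, consider

$$
\begin{aligned}
\dot x_i+x_i'&=-x_i\,\big[\mu_i(a,y(t))+u(t)\big],\\
x_i(0,t)&=\langle k_i,x_i(\cdot,t)\rangle,\qquad y_i(t)=\langle g_i,x_i(\cdot,t)\rangle .
\end{aligned}\tag{1}
$$

The fertilities $k_i>0$ and the weights $g_i\ge0$, $g_i\not\equiv0$, are smooth on $[0,A]$. The mortalities $\mu_i$ are smooth on $[0,A]\times(0,\infty)^n$. The input $u$ is the dilution. Initial densities are measurable, bounded, and bounded away from zero.

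The *predator-prey model* is the case $n=2$ with

$$
\mu_i(a,y)=d_i(a)+v_i(a)\lambda_i,\qquad \lambda_1=y_2,\quad \lambda_2=1/y_1, \tag{2}
$$

where $d_i\ge0$ and $v_i>0$ are smooth. Species 1 is the prey. The pressures $\lambda_1,\lambda_2$ represent predation and starvation, and $v_i(a)$ is the vulnerability at age $a$. The model of [2] has $v_1=v_2\equiv1$.

### A. Steady-State Analysis

For the general model (1), we fix a positive equilibrium $x^*$ with dilution $u^*>0$ and outputs $y^*$. The functions

$$
\tilde k_i=k_ix_i^*/x_i^*(0),\qquad h_i=g_ix_i^*/y_i^*
$$

are smooth probability densities on $[0,A]$.

For the model (2), let $\zeta_i$ be the Lotka–Sharpe growth rate, defined by $\int_0^Ak_i(a)e^{-\int_0^a(d_i+\zeta_i)}da=1$. We assume that $\zeta:=\min(\zeta_1,\zeta_2)>0$.

**Proposition 1 (Equilibria).** *For each $\theta\in[0,\zeta]$ there are unique $\lambda_i^\theta\ge0$ such that*

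$$
p_i^\theta(a)=\exp\Big(-\int_0^a(d_i+\theta+\lambda_i^\theta v_i)\Big)
$$

*satisfies $\langle k_i,p_i^\theta\rangle=1$. Each $\lambda_i^\theta$ is smooth and strictly decreasing in $\theta$, and vanishes exactly when $\theta=\zeta_i$. For $u\equiv\theta<\zeta$, the positive equilibrium of (1), (2) is*

$$
x_1^\theta=\frac{p_1^\theta}{\lambda_2^\theta\langle g_1,p_1^\theta\rangle},\qquad
x_2^\theta=\frac{\lambda_1^\theta\,p_2^\theta}{\langle g_2,p_2^\theta\rangle}. \tag{3}
$$

*Proof.* The integral $\langle k_i,p_i\rangle$ has negative partial derivatives in $\theta$ and $\lambda_i$. It tends to zero as $\lambda_i\to\infty$ and equals one at $(\theta,\lambda_i)=(\zeta_i,0)$. This gives $\lambda_i^\theta$. A steady profile is a multiple of $p_i^\theta$, and (2) fixes the multiples. ∎

### B. System Transformation

Put $z_i=\ln(x_i/x_i^*)$, $\eta_i=\ln(y_i/y_i^*)$, $w=u-u^*$, and $M_i(a,\eta)=\mu_i(a,y)-\mu_i(a,y^*)$. Then (1) becomes

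$$
\dot z_i+z_i'=-w-M_i(a,\eta),\qquad z_i(0,t)=\ln\langle\tilde k_i,e^{z_i}\rangle,\qquad \eta_i=\ln\langle h_i,e^{z_i}\rangle, \tag{4}
$$

with initial state $z^0\in X$. With $c_{ij}(a)=\partial_{\eta_j}M_i(a,0)$, the linearization is

$$
\dot z_i+z_i'=-w-\sum_{j=1}^nc_{ij}\eta_j,\qquad z_i(0,t)=\langle\tilde k_i,z_i\rangle,\qquad \eta_i=\langle h_i,z_i\rangle. \tag{5}
$$

To remove the direct effect of the harvest, set

$$
\nu(t)=-\int_0^tw,\qquad \xi=z-\nu\mathbf 1,\qquad b=\xi(0,\cdot),\qquad o=\xi(A,\cdot).
$$

Solutions are understood along characteristics:

$$
\xi_i(a,t)=
\begin{cases}
b_i(t-a)-\int_{t-a}^tM_i(a-t+\tau,\eta(\tau))\,d\tau,& t\ge a,\\[2pt]
z_i^0(a-t)-\int_0^tM_i(a-t+\tau,\eta(\tau))\,d\tau,& t<a,
\end{cases}\tag{6}
$$

$$
b_i=\ln\langle\tilde k_i,e^{\xi_i}\rangle,\qquad \eta_i=\nu+\ln\langle h_i,e^{\xi_i}\rangle. \tag{7}
$$

**Proposition 2 (Solutions).** *Solutions exist locally and are unique. The data $(z^0,w)\in X\times L^\infty(0,T)$ whose solution exists on $[0,T]$ form an open set containing zero. On this set, $(b,\eta)$ and $z$ depend smoothly on the data in the supremum norm, and the derivative at zero solves (5). For the model (2), all solutions are global, and $\|z(\cdot,t)\|$ is bounded uniformly for bounded $z^0$, $w$, and $t$.*

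*Proof.* Inserting (6) into (7) gives a Volterra equation for $(b,\eta)\in C([0,T];\mathbb R^{2n})$. Its right side is smooth in the unknowns and the data. Contraction gives local existence and uniqueness. The derivative in the unknowns is a Volterra operator, which has spectral radius zero. The implicit function theorem therefore gives openness and smooth dependence.

For (2), compare with linear renewal equations. Since $\mu_i\ge0$, both densities are bounded above on finite intervals. Hence $\lambda_1$ is bounded and $x_1$ is bounded away from zero. Then $\lambda_2$ is bounded and $x_2$ is bounded away from zero. ∎

**Remark 1.** If $M_i$ does not depend on age, then $z_i+\int_0^t(w+M_i)$ solves an equation without input. This is the autonomous IDE of [1], [2]. The shape of the $i$th profile is then the same for all inputs. Age selectivity is therefore necessary for Theorem 1.

### C. Regularity and Compatibility

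Let the data depend smoothly on a parameter in a Banach manifold. We say that a quantity is *of class $m$ on $J$* if its restriction to $J$ is a smooth function of the parameter with values in $C^m(J)$. Sums, products, and composition with smooth functions preserve the class. A quantity of class 0 whose first derivatives are of class $m$ is of class $m+1$.

**Lemma 1 (Gain of regularity).**

1. *Let $w$ and $o$ be of class $m$ on a compact interval $J$. Then $b$ and $\eta$ are of class $m+1$ on $J$. If $o$ is of class $m+1$, then $b$ is of class $m+2$.*
2. *Let $A\le t_0\le t_1$. If $\eta$ is of class $m$ and $b$ is of class $m+1$ on $[t_0-A,t_1]$, then $\xi$ is of class $m+1$ on $[0,A]\times[t_0,t_1]$.*

*Proof.* 1) For smooth $\phi(a,\eta)$, define the moment $I_i[\phi](t)=\langle\phi(\cdot,\eta(t)),e^{\xi_i(\cdot,t)}\rangle$. If $\phi$ depends on $a$ only, then (6) gives

$$
\dot I_i[\phi]=\phi(0)e^{b_i}-\phi(A)e^{o_i}+I_i[\phi'-\phi M_i]. \tag{8}
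$$

For general $\phi$ and continuously differentiable $\eta$, the same identity holds with the additional term $\sum_j\dot\eta_jI_i[\partial_{\eta_j}\phi]$.

Suppose that $b$, $\eta$, and all moments are of class $l\le m$, which is true for $l=0$. By (8), the moments with $\phi=\phi(a)$ are of class $l+1$. By (7), so are $b$ and $\eta$. The general identity then gives the same for all moments. Induction reaches class $m+1$. If $o$ is of class $m+1$, one more use of (8) with $\phi=\tilde k_i$ gives the last claim.

2) For smooth $N$, put $\Phi[N](a,t)=\int_{t-a}^tN(a-t+\tau,\eta(\tau))\,d\tau$. Then

$$
\partial_a\Phi[N]=N(0,\eta(t-a))+\Phi[\partial_aN],\qquad(\partial_t+\partial_a)\Phi[N]=N(a,\eta(t)).
$$

By induction, $\Phi[N]$ is of class $m+1$. Now use (6). ∎

As for any hyperbolic equation, smooth states must satisfy compatibility conditions at $a=0$. Let $z$ be a profile. Let $\mathbf w=(w_0,\dots,w_{n-1})$ prescribe the derivatives $w^{(l)}(0)$, with $w_l=0$ for $l\ge n$. The transport and output equations in (4) determine the formal time derivatives of $z$ at $t=0$. Denote by $\mathcal C_{i,l}(z,\mathbf w)$ the $l$th formal time derivative of

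$$
z_i(0,t)-\ln\langle\tilde k_i,e^{z_i}\rangle .
$$

This expression is unchanged when a function of time is added to $z_i$. Hence $\mathcal C_{i,0}$ and $\mathcal C_{i,1}$ do not involve $\mathbf w$. Our initial states and targets are

$$
\begin{aligned}
\mathcal M_0&=\{z\in C^1:\ \mathcal C_{i,0}=\mathcal C_{i,1}=0\text{ for all }i\},\\
\mathcal M_1&=\{(z,\mathbf w)\in C^{n+1}\times\mathbb R^n:\ \mathcal C_{i,l}=0\text{ for all }i\text{ and }l\le n+1\}.
\end{aligned}
$$

**Lemma 2.** *Near zero, $\mathcal M_0$ and $\mathcal M_1$ are smooth submanifolds of finite codimension. For each $\epsilon\in(0,A)$, every sufficiently small $\bar z\in C^{n+1}$ agrees on $[\epsilon,A]$ with some $z$ such that $(z,0)\in\mathcal M_1$ and $\|z\|_{C^{n+1}}\le C_\epsilon\|\bar z\|_{C^{n+1}}$.*

*Proof.* The derivative of $\mathcal C_{i,l}$ at zero is $Z_i^l(0)-\langle\tilde k_i,Z_i^l\rangle$, where

$$
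Z^0=z,\qquad Z_i^{l+1}=-(Z_i^l)'-\sum_jc_{ij}\langle h_j,Z_j^l\rangle-w_l. \tag{9}
$$

Take $\mathbf w=0$ and $z$ supported in $[0,\epsilon]$. After integration by parts, this derivative equals $(-1)^lz_i^{(l)}(0)$, plus a combination of lower derivatives of $z$ at $0$, plus $O(\|z\|_{L^1})$.

Let $z$ range over polynomials of degree at most $n+1$, multiplied by a narrow cutoff that equals one near $0$. On this space, the derivative of $(\mathcal C_{i,l})$ is a small perturbation of an invertible triangular matrix. The implicit function theorem gives all the claims. ∎

We now define the inputs. For $T>nA$, put

$$
J_0=[0,T],\qquad J_m=[T-(n-m)A,\,T],\quad 1\le m\le n-1 .
$$

Let $\mathcal W_T$ be the Banach space of functions $w$ with $w(0)=0$ and $w|_{J_m}\in C^m(J_m)$ for $0\le m\le n-1$. Write $\mathbf w(T)=(w(T),\dots,w^{(n-1)}(T))$.

**Proposition 3 (End-point map).**

1. *For $t\ge2A$, the map $(z^0,w)\mapsto z(\cdot,t)$ is smooth from a neighborhood of zero in $X\times C([0,t])$ into $\mathcal M_0$.*
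2. *For $T>nA$, the map $\mathcal E(z^0,w)=(z(\cdot,T),\mathbf w(T))$ is smooth from a neighborhood of zero in $\mathcal M_0\times\mathcal W_T$ into $\mathcal M_1$. On each $J_m$, the functions $\eta$ and $o$ and all moments are of class $m+1$, and $b$ is of class $m+2$.*

*Proof.* 1) Extend $w$ by a constant to $[t,t+1]$. By (6), $o$ is of class 0 on $[A,t+1]$. Lemma 1 shows that $\xi$ is of class 1 on $[0,A]\times[2A,t+1]$. The boundary condition and its time derivative give $z(\cdot,t)\in\mathcal M_0$.

2) Since $\mathcal C_{i,0}=0$, the two formulas for $o$ in (6) agree at $t=A$. So $o$ is of class 0, and $b,\eta$ are of class 1, on $J_0$. It follows that $o$ is of class 1 on $[0,A]$ and on $[A,T]$. Its one-sided derivatives at $A$ agree if

$$
\dot b_i(0)=-(z_i^0)'(0)-M_i(0,\eta(0)).
$$

By (8), this is the condition $\mathcal C_{i,1}=0$. Lemma 1 now gives the stated classes on $J_0$.

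Suppose they hold on $J_{m-1}$. Since $J_m-A\subset J_{m-1}$, part 2 of Lemma 1 shows that $o$ is of class $m+1$ on $J_m$. Part 1 then gives the remaining classes on $J_m$. On $J_{n-1}=[T-A,T]$, we find that $\eta$ is of class $n$ and $b$ is of class $n+1$. Hence $z(\cdot,T)$ is of class $n+1$.

Finally, extend $w$ to $[T,T+1]$ by its Taylor polynomial of degree $n-1$. The same argument shows that $z$ is $C^{n+1}$ on $[0,A]\times[T,T+1]$. Differentiating the boundary condition at $t=T$ gives $\mathcal E(z^0,w)\in\mathcal M_1$. ∎

## III. Control of the Linearized System

### A. Conditions on the Equilibrium

On the space $X_0=\{z\in C^0: z_i(0)=\langle\tilde k_i,z_i\rangle\}$, which contains $\mathbf 1$, system (5) reads $\dot z=\mathcal Az-w\mathbf 1$. Here

$$
(\mathcal Az)_i=-z_i'-\sum_jc_{ij}\langle h_j,z_j\rangle,\qquad D(\mathcal A)=\{z\in C^1\cap X_0:\mathcal Az\in X_0\}.
$$

The operator $\mathcal A$ generates the strongly continuous solution semigroup $S(t)$.

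For $s\in\mathbb C$, let $(V_sf)(a)=\int_0^ae^{-s(a-\sigma)}f(\sigma)\,d\sigma$. With the convention $c_{i0}\equiv1$, define the entire functions

$$
D_i=1-\langle\tilde k_i,e^{-s\,\cdot}\rangle,\quad G_i=\langle h_i,e^{-s\,\cdot}\rangle,\quad E_{ij}=\langle\tilde k_i,V_sc_{ij}\rangle,\quad F_{ij}=\langle h_i,V_sc_{ij}\rangle .
$$

With $1\le i,j\le n$, they form the $2n\times(2n+1)$ matrix

$$
\mathcal H(s)=\begin{bmatrix}\operatorname{diag}(D_i)&(E_{ij})&(E_{i0})\\-\operatorname{diag}(G_i)&I+(F_{ij})&(F_{i0})\end{bmatrix}.
$$

For $s\ne0$ we have $E_{i0}=D_i/s$ and $F_{i0}=(1-G_i)/s$. Modulo the first $n$ columns, the last column then equals $(0,\mathbf 1)^\top/s$.

We also define

$$
\alpha_i=\sum_{j=1}^n\big(c_{ij}(0)-\langle\tilde k_i,c_{ij}\rangle\big),\qquad\gamma_i=\tilde k_i(A).
$$

**Assumption 1.** (a) All $\alpha_i$ are nonzero. (b) The $\gamma_i$ are pairwise distinct. (c) $\mathcal H(s)$ has rank $2n$ for every $s\in\mathbb C$.

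Condition (a) says that a proportional increase of all densities affects the mortality of newborns differently from the mean mortality of their parents. Condition (b) says that the species differ in their net fertility at the maximum age. Condition (c) is a Hautus test, as the next lemma shows.

**Lemma 3.** *Let $\mathcal H(s)$ have rank $2n$. If a continuous linear functional $\ell:X_0\to\mathbb C$ satisfies $\ell\mathcal A=s\ell$ and $\ell(\mathbf 1)=0$, then $\ell=0$.*

*Proof.* We complexify. Given $f\in X_0$, consider

$$
z_i=b_ie^{-sa}-\sum_j\eta_jV_sc_{ij}-\omega V_s1+V_sf_i
$$

with constants $b,\eta\in\mathbb C^n$ and $\omega\in\mathbb C$. The requirements $z_i(0)=\langle\tilde k_i,z_i\rangle$ and $\eta_i=\langle h_i,z_i\rangle$ form a linear system for $(b,\eta,\omega)$ with matrix $\mathcal H(s)$, so they can be met. Then $z\in D(\mathcal A)$ and $f=(s-\mathcal A)z+\omega\mathbf 1$. Hence $\ell(f)=0$. ∎

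### B. Echoes of the Harvest

Let $L_Tw=z(\cdot,T)$, where $z$ solves (5) with $z^0=0$. Define $P:\mathcal W_T\to C^0$ and the $n\times n$ matrix $\Gamma$ by

$$
(Pw)_l(a)=w^{(n-1-l)}(T-lA-a),\qquad\Gamma_{il}=\alpha_i(-\gamma_i)^l,\qquad 0\le l\le n-1 .
$$

The matrix $\Gamma$ is a diagonal matrix times a Vandermonde matrix. It is invertible under conditions (a) and (b).

**Proposition 4 (Echo formula).** *For $T>nA$ there is a compact operator $K:\mathcal W_T\to C^0$ such that*

$$
(-1)^n\partial_a^{\,n+1}L_Tw=\Gamma Pw+Kw. \tag{10}
$$

*Proof.* Differentiating Proposition 3 at zero shows that the linearized quantities have the classes stated there, now as bounded linear functions of $w$. Extend them by zero to $t<0$. Call a function of time *regular* if it is of class $m+1$ on $J_m$ for every $m$.

The functions $\eta$, $b$, $o$, and $\langle\phi,\xi_i\rangle$ are regular for smooth $\phi(a)$. So is $\langle\phi,\xi_i'\rangle$, by integration by parts. So is

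$$
\beta_i:=\xi_i'(0,\cdot)=-\dot b_i-\sum_jc_{ij}(0)\eta_j .
$$

Differentiating the linearized formula (6) in age gives

$$
\xi_i'(a,t)=\beta_i(t-a)-\Psi_i(a,t),\qquad\Psi_i=\sum_j\int_{t-a}^tc_{ij}'(a-t+\tau)\eta_j(\tau)\,d\tau. \tag{11}
$$

By the proof of part 2 of Lemma 1, $\Psi_i(A,\cdot)$ is regular and $\Psi_i(\cdot,T)$ is of class $n+1$.

Differentiating $b_i=\langle\tilde k_i,\xi_i\rangle$ and $\eta_j=\nu+\langle h_j,\xi_j\rangle$ in time yields

$$
\beta_i=\langle\tilde k_i,\xi_i'\rangle+\sum_j\big(\langle\tilde k_i,c_{ij}\rangle-c_{ij}(0)\big)\eta_j,
$$

$$
\dot\eta_j=-w-\langle h_j,\xi_j'\rangle-\sum_l\langle h_j,c_{jl}\rangle\eta_l .
$$

Moreover, (11) implies

$$
\frac{d}{dt}\langle\tilde k_i,\xi_i'\rangle=\tilde k_i(0)\beta_i-\gamma_i\xi_i'(A,t)+\langle\tilde k_i',\xi_i'\rangle-\sum_j\langle\tilde k_i,c_{ij}'\rangle\eta_j .
$$

Combining these three identities with (11) at $a=A$, we obtain

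$$
\boxed{\ \dot\beta_i(t)=\alpha_iw(t)-\gamma_i\beta_i(t-A)+r_i(t)\ }\qquad\text{with $r_i$ regular.}\tag{12}
$$

All terms on the right vanish at $t=0$, as does $\beta_i$. So the extension of $\beta_i$ by zero is of class 1.

We claim that, for $0\le m\le n-1$,

$$
\beta_i^{(m+1)}(t)-\alpha_i\sum_{l=0}^m(-\gamma_i)^lw^{(m-l)}(t-lA)\quad\text{is of class 1 on }J_m. \tag{13}
$$

For $m=0$ this follows from (12). For $m\ge1$, differentiate (12) $m$ times on $J_m$ and apply the case $m-1$ to $\beta_i^{(m)}(t-A)$.

Now differentiate (11) $n$ times in $a$ at $t=T$, and use (13) with $m=n-1$. This gives (10) with $K$ bounded into $C^1$. By the Arzelà–Ascoli theorem, $K$ is compact into $C^0$. ∎

### C. Linear Exact Controllability

Let $Y$ be the tangent space of $\mathcal M_1$ at zero. The derivative of $\mathcal E$ in the input is

$$
\tilde L_T:\mathcal W_T\to Y,\qquad \tilde L_Tw=(L_Tw,\mathbf w(T)).
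$$

**Proposition 5.** *Under Assumption 1, $\tilde L_T$ has a bounded right inverse for every $T>nA$.*

*Proof.* *Step 1: The range has finite codimension.* The operator $P$ has a bounded right inverse $\Lambda$. Indeed, $Pw$ prescribes $w$ on the first of the last $n$ intervals of length $A$, then $\dot w$ on the second, and so on. On each interval, the constants of integration are fixed by the required smoothness at its left end. On $[0,T-nA]$, interpolate linearly from $w(0)=0$.

By (10), $\partial_a^{n+1}L_T\Lambda$ is invertible plus compact, and hence Fredholm. The map $(z,\mathbf w)\mapsto z^{(n+1)}$ has a finite-dimensional kernel on $Y$. Therefore $\tilde L_T\Lambda:C^0\to Y$ is Fredholm. In particular, the range $R_T$ of $\tilde L_T$ is closed and has finite codimension in $Y$.

*Step 2: One of the ranges is invariant.* On $X_0\times\mathbb R^n$, let

$$
\tilde{\mathcal A}(z,\mathbf w)=(\mathcal Az-w_0\mathbf 1,\ w_1,\dots,w_{n-1},0).
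$$

Its semigroup $\tilde S(t)$ describes (5) with a polynomial input. By (9), $Y=D(\tilde{\mathcal A}^{n+1})$, with equivalent norms. Thus $\tilde S$ restricts to a strongly continuous semigroup on $Y$.

Delaying an input gives $R_T\subset R_{T+\tau}$ for $\tau\ge0$. Extending an input by its Taylor polynomial gives $\tilde S(\tau)R_T\subset R_{T+\tau}$.

The codimension of $R_t$ is therefore a nonincreasing, integer-valued function of $t\in(nA,T]$. It is constant on some interval $[T_1,T_2]$ with $T_1<T_2$, where $R_t$ equals a fixed space $R\subset R_T$. Then $\tilde S(\tau)R\subset R$ for $\tau\le T_2-T_1$, and hence for all $\tau\ge0$.

*Step 3: $R=Y$.* Suppose not. Then $\tilde S$ induces a continuous semigroup on the nonzero finite-dimensional space $Y/R$. A left eigenvector gives $s\in\mathbb C$ and a continuous functional $\ell\ne0$ on $Y$ with

$$
\ell|_R=0,\qquad \ell\tilde S(t)=e^{st}\ell .
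$$

For large real $\varrho$, the functional $(\varrho-s)^{n+1}\ell(\varrho-\tilde{\mathcal A})^{-n-1}$ is a continuous extension of $\ell$ to $X_0\times\mathbb R^n$. We again call it $\ell$. It satisfies $\ell\tilde{\mathcal A}=s\ell$.

Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$. For every smooth $w$ that vanishes near $0$,

$$
0=\ell(\tilde L_{T_1}w)=\ell(0,e_{n-1})\int_0^{T_1}e^{s(T_1-t)}w^{(n)}(t)\,dt .
$$

Thus $\ell(0,e_{n-1})=0$. We have $\tilde{\mathcal A}(0,e_m)=(0,e_{m-1})$ for $m\ge1$, and $\tilde{\mathcal A}(0,e_0)=(-\mathbf 1,0)$. So $\ell$ vanishes on all $(0,e_m)$ and on $(\mathbf 1,0)$. Lemma 3, applied to $\ell(\cdot,0)$, now gives $\ell=0$, a contradiction.

Hence $\tilde L_T$ is onto. Adding finitely many inputs to the range of $\Lambda$ extends $\tilde L_T\Lambda$ to a surjective Fredholm operator. Such an operator has a bounded right inverse, and therefore so does $\tilde L_T$. ∎

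## IV. Exact Control of the Age Profiles

**Theorem 1.** *Let Assumption 1 hold at the equilibrium $(x^*,u^*)$ of (1).*

1. *For every $T>nA$ there are $\delta,C>0$ with the following property. Let $z^0\in\mathcal M_0$ and $(z^1,\mathbf w)\in\mathcal M_1$ satisfy*
$$
N:=\|z^0\|_{C^1}+\|z^1\|_{C^{n+1}}+|\mathbf w|<\delta .
$$
*Then there is a continuous, positive dilution $u$, with $\|u-u^*\|\le CN$, such that the solution with $x_i(\cdot,0)=x_i^*e^{z_i^0}$ satisfies*
$$
x_i(a,T)=x_i^*(a)e^{z_i^1(a)}\qquad\text{for all }a\in[0,A],\ i=1,\dots,n .
$$
*This dilution depends smoothly on the data.*

2. *For $T<nA$, no such $\delta$ and $C$ exist. This remains so if the target is fixed at $(z^1,\mathbf w)=0$ and arbitrary measurable inputs with $\|u-u^*\|\le CN$ are allowed.*

**Remark 2.** The compatibility conditions are mild. By Lemma 2, one can prescribe $n$ unrelated $C^{n+1}$ profiles near equilibrium on any age interval $[\epsilon,A]$, and attain them all at the same instant. By Proposition 3, every small $z^0\in X$ enters $\mathcal M_0$ after a waiting time $2A$ with $w=0$. It can thus be steered to zero in any time greater than $(n+2)A$, with $\|w\|+\sup_t\|z(\cdot,t)\|\le C\|z^0\|$.

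*Proof of Theorem 1.* 1) Let $\Theta$ be the right inverse from Proposition 5. By Proposition 3, the map

$$
(z^0,\upsilon)\mapsto\big(z^0,\mathcal E(z^0,\Theta\upsilon)\big)
$$

is smooth near zero, from $\mathcal M_0\times Y$ to $\mathcal M_0\times\mathcal M_1$. Its derivative at zero is block triangular with identities on the diagonal, so it is a local diffeomorphism. The inverse gives $w=\Theta\upsilon$ as a smooth function of the data that vanishes at zero. Hence $\|w\|\le CN$. Decrease $\delta$ so that $C\delta<u^*$.

2) Suppose that $\delta$ and $C$ exist for some $T<nA$. Choose $\epsilon>0$ with $T+2\epsilon<nA$, and a nonzero pulse $\chi_0\in C_c^\infty(0,\epsilon)$.

Starting from equilibrium, apply $w=\sigma\chi_0$ with $\sigma>0$ small. The state at time $\epsilon$ lies in $\mathcal M_0$ and has $C^1$ norm $O(\sigma)$. This follows from part 1 of Proposition 3, applied from time $-2A$. By hypothesis, we can return to equilibrium in a further time $T$. The combined input $w_\sigma$ is $O(\sigma)$ in $L^\infty(0,T+\epsilon)$ and steers (4) from zero to zero.

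By Proposition 2, the input $w_\sigma/\sigma$ steers (5) from zero to a state of size $O(\sigma)$. Let $\bar w$ be a weak-\* limit point of these inputs as $\sigma\to0$. It is nonzero, because it equals $\chi_0$ on $(0,\epsilon)$. Passing to the limit in the variation-of-constants formula shows that $\bar w$ steers (5) from zero to zero.

Extend $\bar w$ by zero. By linearity and time invariance, every $\bar w*\chi$ with $\chi\in C_c^\infty(0,\epsilon)$ also steers (5) from zero to zero. These inputs are smooth and supported in $(0,nA)$. The Laplace transform shows that $\chi\mapsto\bar w*\chi$ is injective. After a delay of one time unit, we conclude that

$$
\mathcal N=\{w\in\mathcal W_{nA+1}:\ w|_{[0,1]}=0,\ L_{nA+1}w=0\}
$$

has infinite dimension.

However, an input that vanishes on $[0,1]$ is recovered from $Pw$ by successive integration. For $w\in\mathcal N$, formula (10) therefore gives

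$$
\|w\|_{\mathcal W_{nA+1}}\le C_1\|Pw\|\le C_2\|Kw\| .
$$

Since $K$ is compact, $\mathcal N$ has finite dimension, a contradiction. ∎

## V. Global Finite-Time Stabilization with Positive Dilution

We now turn to the predator-prey model (2). An input is *admissible* if it is measurable with values in $[\underline u,\bar u]$, where

$$
0<\underline u<u^*<\zeta<\bar u. \tag{14}
$$

At the equilibrium $x^\theta$, system (4) has $w=u-\theta$ and the coefficients

$$
\tilde k_i=k_ip_i^\theta,\qquad h_i=\frac{g_ip_i^\theta}{\langle g_i,p_i^\theta\rangle},\qquad M_1=\lambda_1^\theta v_1(e^{\eta_2}-1),\qquad M_2=\lambda_2^\theta v_2(e^{-\eta_1}-1).
$$

These coefficients remain smooth at $\theta=\zeta$, although the equilibrium (3) degenerates there. The global argument rests on this fact.

The only possibly nonzero $c_{ij}$ in (5) are $\rho_1:=c_{12}=\lambda_1^\theta v_1$ and $\rho_2:=c_{21}=-\lambda_2^\theta v_2$. Put

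$$
E_i=\langle\tilde k_i,V_s\rho_i\rangle,\qquad F_i=\langle h_i,V_s\rho_i\rangle,\qquad\Delta_i=D_i(1-F_i)-E_iG_i .
$$

**Assumption 2.** $\zeta_1\ne\zeta_2$, and for every $\theta\in[u^*,\zeta)$ the functions $\Delta_1,\Delta_2$ have no common zero with $\operatorname{Re}s\ge0$.

**Theorem 2.** *Consider (1), (2) with (14). Let Assumption 1 hold at $x^*=x^{u^*}$, and let Assumption 2 hold. Then there is a feedback that assigns to each state, sampled with period $5A$, an admissible input for the next period, with the following properties. There are $\vartheta\in\mathcal{KL}$ and a nondecreasing function $\mathcal T$ such that, for every $z^0\in X$,*

$$
\Big\|\ln\frac{x(\cdot,t)}{x^*}\Big\|\le\vartheta(\|z^0\|,t)\quad\text{for }t\ge0,\qquad
x(\cdot,t)=x^*\quad\text{for }t\ge\mathcal T(\|z^0\|).
$$

*Moreover, every sufficiently small target in $\mathcal M_1$ is reached exactly, from every initial state, by some admissible input.*

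The proof drives the system close to the end $\theta=\zeta$ of the curve of equilibria. It then follows the curve back to $u^*$ and finishes with Theorem 1.

### A. Stabilization Along the Equilibria

**Lemma 4.** *If $(\lambda_1^\theta,\lambda_2^\theta)\ne(0,0)$, then $\mathcal H(0)$ has full rank. For $s\ne0$, the rank drops only if $D_i=E_i=0$ for some $i$, or if $\Delta_1=\Delta_2=0$.*

*Proof.* At $s=0$ we have $D_i=0$ and $G_i=1$. It therefore suffices that the rows $(0,E_1,E_{10})$ and $(E_2,0,E_{20})$ be independent. They are, since $E_{i0}(0)>0$ and at least one $E_i(0)$ is nonzero.

For $s\ne0$, a left null vector $(\pi_1,\pi_2,\kappa_1,\kappa_2)$ satisfies

$$
\pi_iD_i=\kappa_iG_i,\qquad\kappa_1+\kappa_2=0,\qquad\pi_iE_i=\kappa_i(1-F_i).
$$

Hence $\kappa_i\Delta_i=0$. If $\kappa\ne0$, both $\Delta_i$ vanish. If $\kappa=0$, then $\pi_iD_i=\pi_iE_i=0$. ∎

**Lemma 5.** *Under Assumption 2, there is $r>0$ with the following property. For every $\theta\in[u^*,\zeta)$, every state with $\|\ln(x/x^\theta)\|<r$ converges to $x^\theta$ under some admissible input.*

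*Proof.* Fix $\theta_0\in[u^*,\zeta]$. Since $\tilde k_i$ is a probability density, $D_i(s)\ne0$ for $\operatorname{Re}s\ge0$, $s\ne0$. If $\theta_0=\zeta$, exactly one $\rho_i$ vanishes, and $\Delta_i=D_i$ for that index. By Lemma 4, $\mathcal H(s)$ has full rank on $\operatorname{Re}s\ge0$ in every case.

By Proposition 3, $S(t)$ is compact for $t\ge2A$. Consequently, $X_0$ is the direct sum of two closed invariant subspaces: a finite-dimensional one that carries the spectrum in $\operatorname{Re}s\ge0$, and one on which $S$ decays exponentially [19, Sec. V.3]. By Lemma 3 and the finite-dimensional Hautus test, the first component is controllable.

For (5) with $z^0\in X$, apply $w=0$ until time $2A$, steer that component to zero, and then apply $w=0$ again. For large $T_0$, this defines a bounded linear map $Q:X\to L^\infty(0,T_0)$ such that $w=Qz^0$ gives $\|z(\cdot,T_0)\|\le\frac14\|z^0\|$.

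Apply the same law to (4) at the parameter $\theta$. As in Proposition 2, the final state is smooth in $(\theta,z^0)$, and it vanishes for $z^0=0$. For $\theta$ near $\theta_0$ and small $z^0$, it follows that $\|z(\cdot,T_0)\|\le\frac12\|z^0\|$. The input is then admissible by (14), and repeating it gives convergence. Compactness of $[u^*,\zeta]$ yields a common radius $r$. ∎

### B. Reaching the Equilibria from Any State

We need a quantitative form of the classical convergence to the stable age distribution.

**Lemma 6.** *Let $k>0$ and $\mu$ be continuous on $[0,A]$, and let $p(a)=e^{-\int_0^a\mu}$ satisfy $\langle k,p\rangle=1$. Let $x>0$ solve*

$$
\dot x+x'=-(\mu(a)+f(a,t))x,\qquad x(0,t)=\langle k,x\rangle,
$$

*with $f_-(t)\le f(a,t)\le f_+(t)$. Denote by $\bar q(t)$ and $\underline q(t)$ the supremum and the infimum of $\ln(x(\cdot,t)/p)$.*

1. *The function $\bar q+\int_0^tf_-$ is nonincreasing, and $\underline q+\int_0^tf_+$ is nondecreasing.*
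2. *For each $\epsilon>0$ there is $T_\epsilon$, independent of $x$ and $f$, such that for all $t\ge0$,*
$$
(\bar q-\underline q)(t+T_\epsilon)\le\epsilon+\int_t^{t+T_\epsilon}(f_+-f_-).
$$

*Proof.* Let $\hat x$ be the solution with $f=0$ and the same state at a given time. By comparison, $e^{-\int f_+}\hat x\le x\le e^{-\int f_-}\hat x$ from then on. It thus suffices to treat $f=0$.

In that case, $x(a,t)/p(a)=B(t-a)$, where $B(t)=\int_0^A\tilde k(a)B(t-a)\,da$ for $t\ge0$ and $\tilde k=kp$. Comparison with constant solutions proves part 1.

Let $\pi(a)=\int_a^A\tilde k$. The quantity $\Pi=\int_0^A\pi(a)B(t-a)\,da$ is constant in time. Put $\bar B=\Pi/\int_0^A\pi$ and $\kappa=(\min\tilde k)\int_0^A\pi\in(0,1)$. Since $\pi\le1$, every nonnegative solution satisfies

$$
B(t)\ge\kappa\bar B,\qquad t\ge0. \tag{15}
$$

Evaluating $\Pi$ at $t$ and at $t-A/2$ gives $\int_0^AB(t-a)\,da\le2\Pi/\pi(A/2)$. Hence $B(t)\le C\bar B$ for $t\ge A/2$, with $C$ independent of the solution.

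Now apply (15) to $B-\inf B$ and to $\sup B-B$, with the extrema taken over the current window of length $A$. This shows that $\sup B-\inf B$ shrinks by the factor $1-\kappa$ in each time $A$. Together with $\kappa\bar B\le B\le C\bar B$, it proves part 2. ∎

**Lemma 7.** *Let $\zeta_1\ne\zeta_2$ and $r>0$. From every initial state, some admissible input leads to a state with $\|\ln(x/x^\theta)\|<r$ for some $\theta\in[u^*,\zeta)$.*

*Proof.* Let $i$ be the species with $\zeta_i=\zeta$, and let $j$ be the other one. Then $\lambda_i^\zeta=0$ and $\bar\lambda:=\lambda_j^\zeta>0$. We apply Lemma 6 with the profiles $p_i^\zeta,p_j^\zeta$ and

$$
f_i=u-\zeta+v_i\lambda_i(t),\qquad f_j=u-\zeta+v_j(\lambda_j(t)-\bar\lambda).
$$

The pressure $\lambda_j$ is determined by species $i$. Let $q^*$ be the number for which $x_i=e^{q^*}p_i^\zeta$ produces $\lambda_j=\bar\lambda$.

*Step 1: Removing the pressure on species $i$.* Apply $u=\bar u$ until $x_i\le\frac12e^{q^*}p_i^\zeta$. Then apply $u=\zeta$, which preserves this bound.

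- If $i=1$, then $\lambda_2\ge2\bar\lambda$, so the predator decays exponentially.
- If $i=2$, then $\lambda_1\le\bar\lambda/2$, so the prey grows exponentially.

In both cases, $\lambda_i(t)\to0$ exponentially. By Lemma 6, $\ln(x_i/p_i^\zeta)$ converges uniformly to a finite constant $q<q^*$.

*Step 2: Restoring the level of species $i$.* At a large time $t_1$, apply $u=u^*$ for the duration $(q^*-q)/(\zeta-u^*)$. Then apply $u=\zeta$ for the duration $T_{r/2}$ given by Lemma 6 for species $j$. Neither duration depends on $t_1$.

During these two intervals, $\lambda_i\to0$ uniformly as $t_1\to\infty$. Indeed, if $i=1$, the predator grows at most by a bounded factor. If $i=2$, the predator stays bounded, so the prey decreases at most by a bounded factor.

Therefore $x_i\to e^{q^*}p_i^\zeta$ and $\lambda_j\to\bar\lambda$, uniformly on the last interval. By part 2 of Lemma 6, the oscillation of $\ln(x_j/p_j^\zeta)$ at the final time is at most $r/2+o(1)$.

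*Step 3: Choosing the equilibrium.* Choose $\theta<\zeta$ such that $\lambda_i^\theta$ equals the final value of $\lambda_i$. As $t_1\to\infty$, we have $\theta\to\zeta$, $p_j^\theta\to p_j^\zeta$, and $x_i^\theta\to e^{q^*}p_i^\zeta$. In particular, $\|\ln(x_i/x_i^\theta)\|\to0$.

The choice of $\theta$ means that $\langle g_j,x_j\rangle=\langle g_j,x_j^\theta\rangle$. So zero lies between the infimum and the supremum of $\ln(x_j/x_j^\theta)$. Its norm is thus at most its oscillation, which is at most $r/2+o(1)$. ∎

### C. The Feedback

*Proof of Theorem 2.* Take $r$ from Lemma 5. By Lemma 7, any state can be brought within logarithmic distance $r$ of some $x^{\theta_1}$. Choose $\theta_1>\dots>\theta_N=u^*$ so that consecutive equilibria are at distance less than $r/2$. Lemma 5 lets us approach each of them in turn. Thus every state converges to $x^*$ under some admissible input.

By Remark 2, there is an open ball $\mathcal O_0\subset X$ around zero from which zero is reached in time $5A$. The input is admissible, and $\|w\|+\sup_t\|z(\cdot,t)\|\le C\|z^0\|$.

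Let $\mathcal O_{m+1}$ consist of $\mathcal O_m$ and all states that an admissible input moves into $\mathcal O_m$ in time $5A$. These sets are open by Proposition 2, and they cover $X$ by the first paragraph.

Define the feedback on $\mathcal O_0$ by Remark 2. On $\mathcal O_{m+1}\setminus\mathcal O_m$, let it select an input that leads into $\mathcal O_m$. From $\mathcal O_m$, the closed loop reaches zero within $m+1$ periods and stays there.

It remains to show uniformity. Under $u=u^*$, a bounded subset of $X$ is mapped in time $5A$ to a bounded set of uniformly Lipschitz profiles. This follows from Proposition 2, (6), and (8). The closure of that set is compact, so it lies in some $\mathcal O_m$. Hence the original bounded set lies in $\mathcal O_{m+1}$. This gives $\mathcal T$, which we may take continuous and nondecreasing.

By Proposition 2, $\sup_t\|z(\cdot,t)\|$ is then bounded on bounded sets of initial states. On $\mathcal O_0$ it is at most $C\|z^0\|$. So it is at most $\kappa(\|z^0\|)$ for some $\kappa\in\mathcal K$, and we can take $\vartheta(R,t)=\kappa(R)e^{\mathcal T(R)-t}$.

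For the last claim, first reach $x^*$ and then apply Theorem 1. ∎

## VI. Genericity of the Assumptions

**Theorem 3.** *In the $C^\infty$ topology, the following hold.*

1. *For every $n\ge2$, Assumption 1 holds for a residual set of data $(\tilde k_i,h_i,c_{ij})$, where $\tilde k_i,h_i$ are positive probability densities and the $c_{ij}$ are arbitrary.*
2. *Fix $u^*>0$. Among the predator-prey models with positive kernels $(d_i,k_i,g_i,v_i)$ and $\zeta>u^*$, Assumptions 1 and 2 hold on a residual set.*

*Proof.* Restrict $s$ to compact sets and $\theta$ to the intervals $[u^*,\zeta-1/N]$. The assumptions then become countably many open conditions, so it suffices to show that each is dense. We repeatedly use Baire's theorem to avoid countably many proper closed linear constraints.

*Part 1.* Conditions (a) and (b) are clearly dense. For (c), note that $D_i$ has countably many zeros. Perturb $h_i$ so that $h_i\ne\tilde k_i$ and $G_i$ vanishes at none of them. The first $n$ columns of $\mathcal H(s)$ are then always independent. The last column is independent of them unless $D_1(s)=0$.

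The operator $V_s$ has dense range in $L^2$, and $\tilde k_i,h_i$ are linearly independent. Complex perturbations of $c_{ij}$ therefore produce arbitrary values of $(E_{ij}(s),F_{ij}(s))$. Given a compact set of $s$, choose a real space $\mathcal P$ of perturbations, of finite dimension $d$, whose complexification produces arbitrary middle columns for each $s$ in a neighborhood $U$ of that set.

Modulo the other columns, the middle ones form an arbitrary $(n-1)\times n$ matrix, whose rank drops in complex codimension two. At countably many $s$, they may instead form an arbitrary $n\times n$ matrix, whose rank drops in codimension one.

The analytic subset of $U\times\mathcal P_{\mathbb C}$ on which $\mathcal H$ loses rank thus has dimension at most $d-1$. Its projection lies in countably many complex submanifolds of $\mathcal P_{\mathbb C}$ of positive codimension. Each of these meets $\mathcal P$ in a set of measure zero. This proves density.

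*Part 2, Assumption 1.* Work at $\theta=u^*$, and keep $d_i$ and $\lambda_i^\theta$ fixed. We can vary $\tilde k_i$, $h_i$, and $v_i$ independently, recovering $k_i=\tilde k_i/p_i^\theta$ and $g_i$ as a multiple of $h_i/p_i^\theta$.

First arrange $\gamma_1\ne\gamma_2$. Then perturb $v_i$ so that $\alpha_i\ne0$ and $E_i\ne0$ at every zero of $D_i$. In particular, $\rho_i$ is not constant. Write

$$
\Delta_i=\langle h_i,\varphi_i\rangle,\qquad\varphi_i(a)=D_i\big(1-(V_s\rho_i)(a)\big)-E_ie^{-sa}.
$$

The function $\varphi_i$ does not depend on $h_i$, and it satisfies

$$
\varphi_i'+s\varphi_i=D_i\,(s-\rho_i). \tag{16}
$$

If $\varphi_i\equiv0$, then (16) gives $D_i=0$, and hence $E_i=0$. So $\varphi_i\not\equiv0$ for every $s$.

Since $\Delta_1(0)=-E_1(0)\ne0$, the function $\Delta_1$ has countably many zeros. Perturb $h_2$ so that $\Delta_2$ vanishes at none of them. Lemma 4 then gives condition (c).

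*Part 2, Assumption 2.* Scaling $k_1$ achieves $\zeta_1\ne\zeta_2$. For real $s\ge0$ and $\theta<\zeta$, we have $D_2\ge0$, $G_2>0$, and $E_2,F_2<0$. Thus $\Delta_2>0$, and only nonreal $s$ need attention.

Perturb $v_i$ so that $1,v_i,v_i'$ are linearly independent. Let $s=s_1+\mathrm is_2$ with $s_1\ge0$ and $s_2\ne0$, and let $\theta<\zeta$. We claim that $\operatorname{Re}\varphi_i$ and $\operatorname{Im}\varphi_i$ are linearly independent.

Otherwise, a nonzero complex multiple $\psi$ of $\varphi_i$ is real. Since $D_i(s)\ne0$, equation (16) gives

$$
\psi'+s\psi=(\sigma_1+\mathrm i\sigma_2)(s-\rho_i)
$$

with real $(\sigma_1,\sigma_2)\ne0$. The imaginary part reads $s_2\psi=\sigma_2(s_1-\rho_i)+\sigma_1s_2$. If $\sigma_2\ne0$, inserting this into the real part gives a nontrivial linear relation among $1,\rho_i,\rho_i'$. If $\sigma_2=0$, then $\psi=\sigma_1$ and $\rho_i\equiv0$. Both cases are impossible, which proves the claim.

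The functions $p_i^\theta$ and $\varphi_i$ do not depend on $g_1,g_2$. By the claim, the real-linear map

$$
(g_1,g_2)\mapsto\big(\langle g_1p_1^\theta,\varphi_1\rangle,\ \langle g_2p_2^\theta,\varphi_2\rangle\big)\in\mathbb C^2
$$

is onto. It vanishes exactly when $\Delta_1=\Delta_2=0$.

Given a compact set of such $(s,\theta)$, choose a space of perturbations of $(g_1,g_2)$, of finite dimension $d$, on which this map is onto throughout a neighborhood of that set. The common zeros are cut out by four independent real equations in $d+3$ real variables. They form a manifold of dimension $d-1$, whose projection to the space of perturbations has measure zero. ∎

## VII. Conclusion

When interactions ignore age, non-discriminating harvesting cannot influence the shapes of the age profiles. For generic age-selective interactions in the class (1), the same input controls all $n$ profiles exactly near equilibrium, in any time longer than $n$ lifespans. For generic predator-prey models (2), it stabilizes the full IPDE globally and in finite time while remaining positive and bounded.

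Open directions include closed-form and output feedback laws, species with different maximum ages, and fertility that vanishes at old age, for which the leading echo in (12) is absent.
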